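# On the limits of randomized p-values in the Schweder–Spjøtvoll estimator for one-sided Z-tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized $p$-values of Hoang and Dickhaus (2020) reduce the bias of the Schweder–Spjøtvoll estimator $\hat\pi_0$ under composite null hypotheses. We determine how far randomization can go for one-sided $Z$-tests. If the distribution function of a $p$-value is within $e^{-\tau^2/2}$ of the uniform one under every null mean, then its power at level $t$ and mean $\theta$ is at most $t+(1-t)\Phi(\theta-2\tau/\pi)+o(1)$ as $\tau\to\infty$. We construct valid $p$-values which attain this bound for every fixed $t>0$. Those of Hoang and Dickhaus have $\tau$ in place of $2\tau/\pi$. If all non-null means are at least $\mu$, and $\mu\to\infty$, the new $p$-values lower the worst-case bias of $\hat\pi_0$ from $\exp\{-(1+o(1))\mu^2/8\}$ to $\exp\{-(1+o(1))\pi^2\mu^2/(2(\pi+2)^2)\}$. For independent test statistics, no valid $p$-values achieve a better exponent, even if each of them uses all the data. For $m$ independent tests, the signal strength needed for a mean squared error of order $1/m$ drops from $2\sqrt{\log m}$ to $(1+2/\pi)\sqrt{\log m}$.

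## 1 Introduction

A $p$-value for a composite null hypothesis is commonly calibrated at a least favorable parameter configuration (LFC). At the other null parameters it is conservative. This distorts the estimator of Schweder and Spjøtvoll (1982) for the proportion $\pi_0$ of true null hypotheses,
$$\hat\pi_0(\lambda)=\frac{1-\hat F_m(\lambda)}{1-\lambda},\qquad \lambda\in(0,1),\tag{1}$$
where $\hat F_m$ is the empirical cumulative distribution function (ecdf) of the $m$ $p$-values. For a small bias, the $p$-values should be nearly uniform throughout the null hypothesis and small under the alternative.

Dickhaus (2013) addressed this problem by randomization; see also Hoang and Dickhaus (2019). Hoang and Dickhaus (2020) introduced the family
$$p^{rand}_j=U_j\,\mathbf 1\{p_j^{LFC}\ge c\}+c^{-1}p_j^{LFC}\,\mathbf 1\{p_j^{LFC}<c\},\qquad c\in[0,1],\tag{2}$$
with auxiliary $\mathrm{Uni}[0,1]$ variables $U_j$. They studied the bias-minimizing threshold $c^\star$, proposed a data-driven threshold $c_0$, and suggested choosing a separate threshold for each hypothesis. Their optimization stays within (2), so it does not show how much other valid $p$-values could gain.

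Several other lines of work deal with conservative $p$-values. Zhao et al. (2019), Tian and Ramdas (2019) and Ellis et al. (2020) discard the $p$-values above a threshold. Gao and Roquain (2026) optimize $\lambda$ for given $p$-values. Seo et al. (2025) estimate a prior on the null means and aim at uniformity on average over that prior. Jin (2008) and, for composite nulls, Chen (2019) estimate $\pi_0$ with oscillating kernels that do not come from $p$-values.

Closer to our question is the work on similar tests. Zhang et al. (2024) characterize when exactly uniform and powerful $p$-values exist for finitely generated hypotheses. Andrews (2012) shows that similarity on the boundary is costly for moment inequalities. Van Garderen and van Giersbergen (2020) numerically compute a power envelope of nearly similar tests for mediation. We use their notion of an envelope. We are not aware of an earlier determination of it for the one-sided $Z$-test, or of a sharp lower bound on the bias of (1) over all valid $p$-values in this model.

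We obtain both, in the limit of high accuracy and strong signals. It turns out that (2) is not optimal. Below the cutoff for the $Z$-statistic, (2) returns an exactly uniform variable. A very small, data-dependent perturbation of that variable can cancel most of the non-uniformity caused by the observations above the cutoff. This allows the cutoff to be lowered by the factor $2/\pi$, and no rule can lower it further. The construction and the lower bounds come from one kernel, which we obtain by the spectral factorization method of prediction theory (Wiener 1949).

Section 2 fixes the model. Section 3 defines the new $p$-values and gives the power envelope. Section 4 treats the bias and the mean squared error (MSE) of $\hat\pi_0$, and Section 5 discusses the scope of the results. The theorems are proved in the appendix.

## 2 Model Setup

We work in the multiple $Z$-tests model of Hoang and Dickhaus (2020, Example 1), in standardized form. We observe $Z_j\sim N(\theta_j,1)$ and test $H_j:\theta_j\le0$ against $K_j:\theta_j>0$, for $j=1,\dots,m$. If $Z_j$ is a standardized mean of $n$ observations, then $\theta_j$ is proportional to $\sqrt n$. The $Z_j$ are assumed independent only where this is stated.

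Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Then $p_j^{LFC}=\bar\Phi(Z_j)$.

A *family of $p$-values* consists of $[0,1]$-valued measurable functions $p_1,\dots,p_m$ of $(Z_1,\dots,Z_m)$ and of auxiliary random variables independent of the data. It is *valid* if $\mathbb P_{\boldsymbol\theta}(p_j\le t)\le t$ for all $t\in[0,1]$, all $j$ and all $\boldsymbol\theta\in\mathbb R^m$ with $\theta_j\le0$.

A *marginal rule* is a $p$-value $p(Z,U)$ that uses one statistic $Z\sim N(\theta,1)$ and an independent $U\sim\mathrm{Uni}[0,1]$. We write $F_\theta$ for its distribution function. The rule is *$\varepsilon$-uniform* if
$$|F_\theta(t)-t|\le\varepsilon\quad\text{for all }\theta\le0\text{ and }t\in[0,1].$$
Since $\{N(\theta,1):\theta\le0\}$ is complete, a $0$-uniform rule is independent of $Z$. Some deviation from uniformity must therefore be accepted.

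**Example 1 (Threshold rules).** We call (2) the *threshold rule* with threshold $c$; for $c=0$ it returns $U$. With $G_\theta(v)=\mathbb P_\theta(\bar\Phi(Z)\le v)$, its distribution function is
$$F^c_\theta(t)=t\,(1-G_\theta(c))+G_\theta(tc).\tag{3}$$
We have $G_\theta'(\bar\Phi(z))=e^{\theta z-\theta^2/2}$, so $G_\theta$ is convex for $\theta\le0$. Hence the rule is valid (Hoang and Dickhaus 2020, Corollary 1).

Throughout, $C$ denotes positive absolute constants that may change from line to line. "Large" means larger than an absolute constant.

## 3 The randomized p-values

### 3.1 General properties

For $T>1$ put
$$\varepsilon_T=e^{-T^2/2},\qquad x_T=\frac{2T}{\pi},\qquad b_T=x_T+13\,T^{-1/3}(\log T)^{2/3}.$$
Define an integrable function $\ell$, a finite signed measure $\omega$ on $(-\infty,0]$, and a kernel $A$ by
$$\ell(z)=\frac{2(\sin Tz-Tz\cos Tz)}{\pi z^3}\mathbf 1\{z<0\},\qquad \omega=\frac1{\varepsilon_T}\sum_{n\ge0}\frac{(-\ell)^{*n}}{n!},\qquad A=\omega*\phi.\tag{4}$$
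The term with $n=0$ is the point mass $\delta_0$. For bounded measurable $f$ let
$$(Kf)(z)=\int_{-\infty}^0A(z-\theta)\int_{b_T}^\infty A(y-\theta)f(y)\,dy\,d\theta .$$
Finally, set
$$g_T(z)=\begin{cases}1,&z>b_T,\\[2pt] -\varepsilon_T/2-\sum_{n\ge1}(K^n1)(z),&z\le b_T.\end{cases}\tag{5}$$

**Theorem 1.** *For large $T$, the series in (5) converges uniformly, $|g_T|\le1/T$ on $(-\infty,b_T]$, and*
$$-\varepsilon_T\le\mathbb E_\theta\,g_T(Z)\le0\quad\text{for all }\theta\le0 .$$

For comparison, the indicator of $(b_T,\infty)$ alone has expectation $\varepsilon_T^{\,4/\pi^2+o(1)}$ at $\theta=0$. The small lower branch of (5) cancels this much larger quantity, for all null means at once.

**Definition 1.** For large $T$, the *compensated rule* with parameter $T$ is the marginal rule whose conditional distribution function given $Z=z$ is
$$t\mapsto t+g_T(z)\,(\min\{Tt,1\}-t),\qquad t\in[0,1].$$

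This is a distribution function because $-1/T\le g_T\le1$. The $p$-value is obtained by applying its quantile function to $U$.

**Corollary 1.** *For large $T$, the compensated rule is valid and $\varepsilon_T$-uniform. For all $\theta\in\mathbb R$ and $t\in[1/T,1]$,*
$$F_\theta(t)=t+(1-t)\,\mathbb E_\theta\,g_T(Z).\tag{6}$$

*Proof.* We have $F_\theta(t)-t=(\min\{Tt,1\}-t)\,\mathbb E_\theta g_T(Z)$, and the first factor lies in $[0,1]$. Now apply Theorem 1. ∎

### 3.2 A comparison with all nearly uniform p-values

**Theorem 2.** *Let $\varepsilon=e^{-\tau^2/2}$ with $\tau$ large, and let $\theta\in\mathbb R$.*

*(i) Every $\varepsilon$-uniform marginal rule satisfies, for all $t\in[0,1]$,*
$$F_\theta(t)\le t+(1-t)\,\Phi\Big(\theta-\frac{2\tau}\pi\Big)+C\tau^{-1/4}.$$

*(ii) The compensated rule with $T=\tau$ is valid and $\varepsilon$-uniform, and it satisfies, for all $t\in[1/\tau,1]$,*
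$$F_\theta(t)\ge t+(1-t)\,\Phi\Big(\theta-\frac{2\tau}\pi\Big)-C\tau^{-1/4}.$$

*(iii) Every $\varepsilon$-uniform threshold rule satisfies, for all $t\in[0,1]$,*
$$F^c_\theta(t)\le t+(1-t)\,\Phi(\theta-\tau)+C\tau^{-1/4}.$$

**Remark 1.**

(a) By (3), the threshold $c=\varepsilon$ gives an $\varepsilon$-uniform rule that attains the bound in (iii) up to $o(1)$ for fixed $t>0$. For a given power in $(t,1)$ and $\varepsilon\to0$, threshold rules therefore need $\pi^2/4\approx2.47$ times as many observations as the best rule.

(b) If the $Z_j$ are independent, (i) also covers $\varepsilon$-uniform $p$-values that use all coordinates. One fixes the other means and treats the other statistics as auxiliary randomness.

## 4 Estimation of the proportion of true null hypotheses

### 4.1 The bias

Non-null means close to zero cannot be told apart from null means. We therefore impose a gap $\mu>0$. For a family of $p$-values, let
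$$\Theta_m(\mu)=\big((-\infty,0]\cup[\mu,\infty)\big)^m,\qquad B=\sup_{\boldsymbol\theta\in\Theta_m(\mu)}\big|\mathbb E_{\boldsymbol\theta}\hat\pi_0(\lambda)-\pi_0\big| .$$
Put $\kappa=\pi/(\pi+2)$.

**Theorem 3.** *Let $\mu$ be large, $m\ge1$ and $\lambda\in(0,1)$.*

*(i) If the $Z_j$ are independent, then every valid family of $p$-values has*
$$B\ge\exp\{-\kappa^2\mu^2/2-C\mu^{2/3}\}.$$
*For families of marginal rules, this bound requires neither independence nor validity.*

*(ii) Let $T$ solve $T+b_T=\mu$, and let $\lambda\ge2/\mu$. Using the compensated rule with parameter $T$ in every coordinate gives*
$$B\le\exp\{-\kappa^2\mu^2/2+C(\mu\log\mu)^{2/3}\}.$$

*(iii) Threshold rules with arbitrary constants $c_1,\dots,c_m$ have $B\ge C^{-1}\mu^{-3}e^{-\mu^2/8}$. If $\lambda\ge\bar\Phi(\mu/2)$, the common threshold $c=\bar\Phi(\mu/2)/\lambda$ gives $B\le e^{-\mu^2/8}/(1-\lambda)$.*

*(iv) Suppose that all null means equal $-s$, where $s\ge2/\mu$, and that all other means equal $\mu$. Then every common threshold $c$ gives*
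$$\mathbb E_{\boldsymbol\theta}\hat\pi_0(\lambda)-\pi_0\ge\min\{\pi_0,1-\pi_0\}\,\frac{\phi(\mu/2+s)}{14\mu^3}.$$

**Remark 2.**

(a) The optimal exponent is $\kappa^2/2\approx0.187$, against $1/8$ for threshold rules. For the same worst-case bias, threshold rules asymptotically need $4\kappa^2\approx1.49$ times as many observations.

(b) Under independence, part (i) applies to every data-dependent choice of individual thresholds that preserves validity. The bound is uniform in $\lambda$, so letting $\lambda$ approach one does not help.

(c) Part (iv) applies to the oracle threshold $c^\star$. For fixed $s>0$ and $\pi_0\in(0,1)$, its right-hand side is $\exp\{-\mu^2/8-O(\mu)\}$. For sufficiently large $\mu$, the compensated rule thus beats this oracle without knowing $s$ or $\pi_0$.

(d) By (6), the bias under the compensated rule is the same for all $\lambda\in[1/T,1)$.

The improvement cannot hold at all parameter values simultaneously, because threshold rules are admissible in the following sense.

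**Theorem 4.** *Let $c,\lambda\in(0,1)$. If a valid marginal rule satisfies $F_\theta(\lambda)\ge F_\theta^c(\lambda)$ for all $\theta\in\mathbb R$, then equality holds for all $\theta$.*

### 4.2 The mean squared error

Consider ideal $p$-values that are independent, uniform under the nulls and zero under the alternatives. They give $\hat\pi_0(\lambda)$ the MSE $\pi_0\lambda/(m(1-\lambda))$. Theorem 3 locates, up to an additive $o(1)$, the gap at which this benchmark can be reached.

**Corollary 2.** *Let the $Z_j$ be independent, fix $\lambda\in(0,1)$ and $d\ne0$, and let $m\to\infty$.*

*(i) Let $\mu_m=(1+2/\pi)\sqrt{\log m}+d$. If $d>0$, the rule in Theorem 3(ii) satisfies*
$$\sup_{\boldsymbol\theta\in\Theta_m(\mu_m)}\Big|m\,\mathrm{MSE}_{\boldsymbol\theta}(\hat\pi_0(\lambda))-\frac{\pi_0\lambda}{1-\lambda}\Big|\to0.\tag{7}$$
*If $d<0$, every sequence of valid families satisfies*
$$\sup_{\boldsymbol\theta\in\Theta_m(\mu_m)}m\,\mathrm{MSE}_{\boldsymbol\theta}(\hat\pi_0(\lambda))\to\infty.\tag{8}$$

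*(ii) Let $\mu_m=2\sqrt{\log m}+d$. If $d>0$, the common threshold in Theorem 3(iii) satisfies (7). If $d<0$, then (8) holds for all constant thresholds $c_1,\dots,c_m$. It also holds for every common threshold $\hat c(Z_1,\dots,Z_m)$, in particular for $c_0$.*

*Proof.* Let $d>0$. In both parts, Theorem 3 gives $mB^2\to0$. Taking all means equal shows that $F_\theta(\lambda)$ tends to $\lambda$ uniformly on $\theta\le0$, and to one uniformly on $\theta\ge\mu_m$. Now (7) follows from
$$m\operatorname{Var}_{\boldsymbol\theta}\hat\pi_0(\lambda)=\frac1{m(1-\lambda)^2}\sum_{j=1}^mF_{\theta_j}(\lambda)(1-F_{\theta_j}(\lambda)).$$

Let $d<0$. The lower bounds of Theorem 3 give $mB^2\to\infty$, which settles all cases except that of $\hat c$.

For that case, take $\lfloor m/2\rfloor$ means equal to $-2/\mu_m$ and the rest equal to $\mu_m$. Let $\hat G$ be the ecdf of the LFC-based $p$-values, and let $\bar G=\mathbb E\hat G$. Then
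$$\mathbb E[\hat\pi_0(\lambda)\mid Z_1,\dots,Z_m]=1+\frac{\lambda\hat G(\hat c-)-\hat G(\lambda\hat c)}{1-\lambda}\ge\inf_c\Big\{1+\frac{\lambda\bar G(c)-\bar G(\lambda c)}{1-\lambda}\Big\}-\frac{2\|\hat G-\bar G\|_\infty}{1-\lambda}.$$
By Theorem 3(iv), the infimum exceeds $\pi_0$ by a quantity of larger order than $m^{-1/2}$. The inequality of Dvoretzky et al. (1956), applied to each of the two groups, gives $\mathbb E\|\hat G-\bar G\|_\infty\le Cm^{-1/2}$. This proves (8). ∎

## 5 Discussion

For one-sided $Z$-tests, near-uniformity to within $\varepsilon$ costs a shift of $(2/\pi)\sqrt{2\log(1/\varepsilon)}$ in the power function. This constant determines the best exponent for the worst-case bias of the Schweder–Spjøtvoll estimator. The rules of Hoang and Dickhaus (2020) are admissible, but they do not attain that exponent.

The optimality statements are asymptotic, and the constants in the remainder terms have not been optimized. We claim no numerical gain at moderate signal strengths, such as the value $\mu=2.5$ in the simulations of Hoang and Dickhaus (2020). The compensated rule relies on exact normality, whereas threshold rules are valid whenever the null distribution functions of $p^{LFC}$ are convex. Its optimal tuning uses $\mu$, although its validity does not. It is intended for use in (1), and not for rejecting hypotheses at levels below $1/T$.

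Finally, Theorem 3(i) concerns the estimator (1). It is not a lower bound for arbitrary estimators of $\pi_0$.

## Appendix

### The kernel

We write $\hat\nu(\xi)=\int e^{i\xi z}\nu(dz)$ for the Fourier transform, $\check\nu$ for the reflection of $\nu$ about zero, and $\|\nu\|_1$ for the total variation norm. Let $\|h\|_H^2=\|h\|_2^2+\|h'\|_2^2$. The Cauchy–Schwarz inequality and Plancherel's theorem give the classical Carlson–Beurling bound
$$\|f\|_1^2\le\pi\int(1+z^2)|f(z)|^2dz=\tfrac12\|\hat f\|_H^2.\tag{9}$$
Let $\sigma=\varepsilon_T\sum_{n\ge0}\ell^{*n}/n!$. This finite signed measure is supported on $(-\infty,0]$, and $\sigma*\omega=\delta_0$. For a function $\chi$, put $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$.

**Lemma 1.** *For large $T$ the following statements hold.*

*(a) $\omega(\mathbb R)=1$, $\|\omega\|_1\le T^3/\varepsilon_T$, and $\|A\|_1\le\|\hat A\|_H\le T^3$.*

*(b) $\phi*A=\check\sigma-r$ for a signed measure $r$ with $\|r\|_1\le2T^9\varepsilon_T$.*

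*(c) $\int_{b_T}^\infty|A(z)|\,dz\le T^{-11}$.*

*(d) For each smooth, compactly supported $\chi$ there is a constant $C_\chi$ such that*
$$\|A*\chi_\eta-\chi_\eta(\cdot-x_T)\|_1\le\frac{C_\chi}{T\eta^3}\quad\text{for }T^{-1/3}\le\eta\le1 .$$

*Proof.* (a) Direct integration gives
$$(\ell+\check\ell)(z)=\frac1{2\pi}\int_{-T}^T(T^2-\xi^2)e^{-i\xi z}d\xi,\qquad z\neq0.\tag{10}$$
Hence $\operatorname{Re}\hat\ell(\xi)=(T^2-\xi^2)_+/2$. Since $|\ell|\le|\ell+\check\ell|$, the identity in (9) gives $\|\hat\ell\|_H\le\|(T^2-\xi^2)_+\|_H\le CT^{5/2}$. By (4),
$$\hat\omega=e^{T^2/2-\hat\ell},\qquad|\hat\omega(\xi)|^2=e^{\min\{\xi^2,T^2\}},\qquad|\hat A(\xi)|^2=e^{-(\xi^2-T^2)_+}.\tag{11}$$
As $\hat\ell(0)=T^2/2$, we have $\omega(\mathbb R)=1$.

Because $\operatorname{Re}\hat\ell\ge0$, we have $|e^{-\hat\ell}-1|\le|\hat\ell|$ and $|(e^{-\hat\ell})'|\le|\hat\ell'|$. So (9) yields $\|\varepsilon_T\omega-\delta_0\|_1\le CT^{5/2}$. Also $|\hat A'|\le(|\xi|+|\hat\ell'|)|\hat A|$, which together with (11) gives $\|\hat A\|_H\le CT^{5/2}$.

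(b) The Fourier transform of $\check\sigma$ is $\hat\omega/|\hat\omega|^2$. By (11), the transform of $r=\check\sigma-\phi*A$ is
$$\hat\omega\,\big(e^{-\min\{\xi^2,T^2\}}-e^{-\xi^2}\big)=\varepsilon_T^2\,\hat\omega\,(1-|\hat A|^2).$$
Thus $r=\varepsilon_T^2\,\omega*(\delta_0-A*\check A)$, and (a) gives the bound.

(c) For $\operatorname{Re}\zeta>0$, (10) and Fubini's theorem give
$$\int e^{\zeta z}\ell(z)\,dz=\frac1{2\pi}\int_{-T}^T\frac{T^2-\xi^2}{\zeta-i\xi}\,d\xi=\frac{T^2+\zeta^2}2-S(\zeta),\tag{12}$$
where, with the principal branch of the arctangent,
$$S(\zeta)=\frac{T\zeta+(T^2+\zeta^2)\arctan(\zeta/T)}\pi,\qquad S'(\zeta)=x_T+\frac2\pi\,\zeta\arctan(\zeta/T).\tag{13}$$
The second equality in (12) is elementary for real $\zeta>0$ and extends by analyticity. It follows that $\int e^{\zeta z}A(z)\,dz=e^{S(\zeta)}$. Fourier inversion gives, for $s>0$,
$$|A(z)|\le\frac{e^{-sz}}{2\pi}\int e^{\operatorname{Re}S(s+i\xi)}d\xi .$$

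We bound the integrand in two ways. First, the formula $\arctan w=\frac1{2i}\log\frac{1+iw}{1-iw}$ shows that the arctangent maps the open first quadrant into itself. Hence $\operatorname{Im}S'>0$ in that quadrant, and $\operatorname{Re}S(s+i\xi)$ decreases in $\xi>0$. It is also even in $\xi$, so
$$\operatorname{Re}S(s+i\xi)\le S(s)\le x_Ts+s^3/T .$$
Second, the middle expression in (12) has non-negative real part. For $s\le T$ and $|\xi|\ge2T$, this gives
$$\operatorname{Re}S(s+i\xi)\le(T^2+s^2-\xi^2)/2\le-\xi^2/4.$$
Splitting the integral at $|\xi|=2T$, we obtain
$$|A(z)|\le T\exp\{-s(z-x_T)+s^3/T\},\qquad0<s\le T .$$
Choose $s=(T\log T)^{1/3}\in[1,T]$. Then $s^3/T=\log T$ and $s(b_T-x_T)=13\log T$. Integration over $z>b_T$ proves (c).

(d) Let $M(\xi)=e^{-ix_T\xi}\hat A(\xi)-1$. After a translation and a dilation, (9) bounds the norm in question by $\|M(\cdot/\eta)\hat\chi\|_H$.

By continuity, $\hat A(\xi)=e^{S(i\xi)}$ for $|\xi|<T$. For $|\xi|\le T/2$, (11) and (13) therefore give
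$$|M'(\xi)|=\tfrac2\pi|\xi|\operatorname{artanh}(|\xi|/T)\le\xi^2/T,\qquad|M(\xi)|\le|\xi|^3/T .$$
On $|\xi|\le\eta T/2$, the function $M(\cdot/\eta)$ and its derivative are thus bounded by $(\xi^2+|\xi|^3)/(T\eta^3)$. Since $\hat\chi$ is a Schwartz function, this range contributes at most $C_\chi/(T\eta^3)$.

On the remaining range, $|\xi|\ge T^{2/3}/2$, so $|\hat\chi|+|\hat\chi'|\le C_\chi T^{-10}/(1+|\xi|)$. Moreover $|M|\le2$ and $|M'|\le x_T+|\hat A'|$. By (a), this range contributes at most $C_\chi T^{-6}$. ∎

### Proof of Theorem 1

For a bounded measurable $f$ that vanishes on $(-\infty,b_T]$, put
$$e_f(\theta)=\mathbf 1\{\theta\le0\}\,(\check A*f)(\theta)=\mathbf 1\{\theta\le0\}\int_{b_T}^\infty A(y-\theta)f(y)\,dy .$$
Then $Kf=A*e_f$, and Lemma 1(c) gives $\|e_f\|_\infty\le T^{-11}\|f\|_\infty$. By Lemma 1(a), $K$ has norm at most $T^{-8}$ with respect to the supremum norm.

We have $\phi=\sigma*A$, and since $\phi$ is even, also $\phi=\check\sigma*\check A$. The measure $\check\sigma$ is supported on $[0,\infty)$. Hence $\phi*f=\check\sigma*e_f$ on $(-\infty,0]$. Lemma 1(b) gives $\phi*Kf=(\check\sigma-r)*e_f$. Consequently,
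$$|\mathbb E_\theta(f-Kf)(Z)|=|(r*e_f)(\theta)|\le2T^{-2}\varepsilon_T\|f\|_\infty,\qquad\theta\le0.\tag{14}$$

The series $k=\sum_{n\ge1}K^n1$ converges uniformly, and $\|k\|_\infty\le2T^{-8}$. This proves the bound on $|g_T|$. Now take $f=(1+k)\mathbf 1_{(b_T,\infty)}$. Then $\|f\|_\infty\le2$ and $Kf=K(1+k)=k$, so
$$g_T=f-Kf-\tfrac12\varepsilon_T\mathbf 1_{(-\infty,b_T]}.$$
Let $\theta\le0$. By (14), the expectation of $f-Kf$ is at most $\varepsilon_T/4$ in absolute value. The last term has expectation between $-\varepsilon_T/2$ and $-\varepsilon_T/4$, because $\Phi(b_T-\theta)\ge1/2$. The assertion follows. ∎

### An inequality for the lower bounds

Fix a smooth probability density $\chi$ supported in $[-3,0]$, with $\chi\le1$ everywhere and $\chi\ge1/2$ on $[-2,-1]$. For $\eta>0$ and bounded measurable $h$, write
$$\bar h(x)=\int h(z)\chi_\eta(z-x)\,dz,\qquad D=A*\chi_\eta-\chi_\eta(\cdot-x_T).$$

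**Lemma 2.** *Let $T$ be large. If $|\mathbb E_\theta h(Z)-v|\le\varepsilon$ for all $\theta\le0$, then for all $x\le x_T$,*
$$|\bar h(x)-v|\le\frac{\varepsilon T^3}{\varepsilon_T}+\int|h(z)|\,|D(z+x_T-x)|\,dz .$$

*Proof.* The function $\nu=\omega*\chi_\eta(\cdot+x_T-x)$ is supported in $(-\infty,0]$. By Lemma 1(a), it has integral one and $\|\nu\|_1\le T^3/\varepsilon_T$. Hence $\int\mathbb E_\theta h(Z)\,\nu(\theta)\,d\theta$ is within $\varepsilon T^3/\varepsilon_T$ of $v$. By Fubini's theorem, this integral equals
$$\int h(z)(\phi*\nu)(z)\,dz=\bar h(x)+\int h(z)D(z+x_T-x)\,dz .\qquad∎$$

### Two bounds for threshold rules

**Lemma 3.** *Let $\lambda\in(0,1)$, $c\in[0,1]$, $y\ge1$ and $s\ge1/y$.*

*(a) If $\lambda c\ge\bar\Phi(y)$, then $\dfrac{\lambda-F^c_{-s}(\lambda)}{1-\lambda}\ge\dfrac{\phi(y+s)}{110\,y^3}$.*

*(b) If $\lambda c\le\bar\Phi(y)$, then $\dfrac{1-F^c_\theta(\lambda)}{1-\lambda}\ge\Phi(y-\theta)$ for all $\theta$.*

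*Proof.* (a) Write $G=G_{-s}$ and $v=\lambda c$. By (3) and the convexity of $G$, the left-hand side equals
$$v\,\frac{G(c)-G(v)}{c-v}-G(v)\ge vG'(v)-G(v).$$
The last expression is non-decreasing in $v$. At $v=\bar\Phi(y)$ it equals
$$e^{-s^2/2}\int_y^\infty(e^{-sy}-e^{-sz})\phi(z)\,dz=\phi(y+s)\int_0^\infty(1-e^{-sw})e^{-yw-w^2/2}dw .$$
On $[1/y,2/y]$ the last integrand is at least $e^{-4}/(2y^2)$, and $2e^4<110$.

(b) By (3),
$$1-F^c_\theta(\lambda)=(1-\lambda)(1-G_\theta(c))+G_\theta(c)-G_\theta(\lambda c)\ge(1-\lambda)(1-G_\theta(\lambda c)).$$
Finally, $1-G_\theta(\lambda c)\ge1-G_\theta(\bar\Phi(y))=\Phi(y-\theta)$. ∎

### Proof of Theorem 2

(i) Let $h(z)=\mathbb P(p(z,U)\le t)$, $T=\tau-\tau^{-1/2}$ and $\eta=T^{-1/4}$. Then $\varepsilon T^3/\varepsilon_T\le C\tau^3e^{-\sqrt\tau}$. Lemma 1(d) gives $\|D\|_1\le CT^{-1/4}$. By Lemma 2, $\bar h\le t+C\tau^{-1/4}$ on $(-\infty,x_T]$. Since $\bar h\le1$ everywhere,
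$$\mathbb E_\theta\bar h(Z)\le t+(1-t)\Phi(\theta-x_T)+C\tau^{-1/4}.$$
We have $\mathbb E_\theta\bar h(Z)=\int F_{\theta+y}(t)\chi_\eta(y)\,dy$, and $\theta\mapsto F_\theta(t)$ is $1$-Lipschitz. So this expectation differs from $F_\theta(t)$ by at most $3\eta$. It remains to note that $|x_T-2\tau/\pi|\le\tau^{-1/2}$.

(ii) Theorem 1 gives $\mathbb E_\theta g_\tau(Z)\ge\Phi(\theta-b_\tau)-1/\tau$. Also $b_\tau-2\tau/\pi\le C\tau^{-1/4}$. Now apply Corollary 1.

(iii) Let $y=\tau-\tau^{-1/2}$. If $c\ge2\bar\Phi(y)$, then Lemma 3(a) gives
$$\tfrac12-F^c_{-1/y}(\tfrac12)\ge\frac{\phi(y+1/y)}{220\,y^3}>\varepsilon$$
for large $\tau$. An $\varepsilon$-uniform threshold rule therefore has $c<2\bar\Phi(y)\le\bar\Phi(\tau-2\tau^{-1/2})$. By (3),
$$F_\theta^c(t)\le t+(1-t)G_\theta(c)\le t+(1-t)\Phi(\theta-\tau+2\tau^{-1/2}),$$
which implies the claim. ∎

### Proof of Theorem 3

We first treat a single coordinate. The next lemma does not involve the size of $\|\psi\|_\infty$, which is why part (i) is uniform in $\lambda$.

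**Lemma 4.** *For large $\mu$ and every bounded measurable $\psi\ge0$,*
$$\Delta(\psi):=\sup_{\theta\in\Theta_1(\mu)}\big|\mathbb E_\theta\psi(Z)-\mathbf 1\{\theta\le0\}\big|\ge\exp\{-\kappa^2\mu^2/2-C\mu^{2/3}\}.$$

*Proof.* Let $T=\kappa\mu$, so that $\mu-x_T=T$. Let $\eta=aT^{-1/3}$, where the absolute constant $a\ge1$ is chosen below. Put $N=\sup_x\bar\psi(x)<\infty$.

For every interval $J$ of length $\eta$, the choice of $\chi$ gives $\int_J\psi\le2\eta N$. Also $\sup_J|D|\le\eta^{-1}\int_J|D|+\int_J|D'|$, and the same holds for each translate of $D$. Summing over a partition of $\mathbb R$ into such intervals, we get, for all $y$,
$$\int\psi(z)|D(z+y)|\,dz\le2N(\|D\|_1+\eta\|D'\|_1)\le CN/a^3 .$$
Here Lemma 1(d) was applied to $\chi$ and to $\chi'$. Fix $a$ so that the right-hand side is at most $N/4$.

Suppose that
$$\Delta(\psi)\le\tfrac14\min\{T^{-3}\varepsilon_T,\ \eta\,\phi(T+3\eta)\}.\tag{15}$$
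Lemma 2 then yields
$$|\bar\psi(x)-1|\le(1+N)/4\quad\text{for }x\le x_T.\tag{16}$$
For $x\ge x_T$, take $\theta=\max\{\mu,x\}$. Every $z\in[x-3\eta,x]$ satisfies $|z-\theta|\le T+3\eta$. Since $\psi\ge0$ and $\chi_\eta\le1/\eta$,
$$\bar\psi(x)\le\frac{\mathbb E_\theta\psi(Z)}{\eta\,\phi(T+3\eta)}\le\frac14\quad\text{for }x\ge x_T.\tag{17}$$
Together, (16) and (17) imply $N\le5/4+N/4$, that is, $N\le5/3$. But then (16) gives $\bar\psi(x_T)\ge1/3$, which contradicts (17).

So (15) is false. Its right-hand side is at least $\exp\{-T^2/2-CT^{2/3}\}$, which proves the lemma. ∎

*Part (i).* For marginal rules, take all means equal and apply Lemma 4 to
$$\psi(z)=\frac1{m(1-\lambda)}\sum_{j=1}^m\mathbb P(p_j(z,U_j)>\lambda).$$

Now let the $Z_j$ be independent, and consider any valid family. Let $\Psi$ be the set of measurable $\psi:\mathbb R\to[0,1/(1-\lambda)]$ with $\mathbb E_\theta\psi(Z)\ge1$ for all $\theta\le0$. This set is convex and weak\*-compact in $L^\infty(\mathbb R)$. For $\psi\in\Psi$, the function $\beta(\psi,\theta)=\mathbb E_\theta\psi(Z)-\mathbf 1\{\theta\le0\}$ is non-negative.

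Let $Q$ be a finitely supported probability measure on $\Theta_1(\mu)$. Let $q_j(z)$ be the probability that $p_j>\lambda$ when its $j$-th argument is set to $z$ and the other statistics are drawn independently from $Q*\phi$. Put $\psi_Q=(m(1-\lambda))^{-1}\sum_jq_j$.

Validity holds for all values of the other means, so $\psi_Q\in\Psi$. By independence, $\int\beta(\psi_Q,\theta)\,Q(d\theta)$ is the average bias of $\hat\pi_0(\lambda)$ under $\boldsymbol\theta\sim Q^{\otimes m}$. This average is at most $B$.

The map $(\psi,Q)\mapsto\int\beta(\psi,\theta)\,Q(d\theta)$ is affine in each argument, is defined on a product of convex sets, and is continuous in $\psi$ on the compact set $\Psi$. Under these conditions, the minimax theorem of Fan (1953) gives
$$\min_{\psi\in\Psi}\Delta(\psi)=\min_{\psi\in\Psi}\sup_Q\int\beta\,dQ=\sup_Q\min_{\psi\in\Psi}\int\beta\,dQ\le B .$$
Lemma 4 completes the argument.

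*Part (ii).* The equation $T+b_T=\mu$ gives $T=\kappa\mu-O(\mu^{-1/3}(\log\mu)^{2/3})$. In particular $T\ge\mu/2$, so $\lambda\ge1/T$. By (6), the bias is the average of the terms $\mathbf 1\{\theta_j>0\}-\mathbb E_{\theta_j}g_T(Z)$.

For $\theta_j\le0$, such a term lies in $[0,\varepsilon_T]$ by Theorem 1. For $\theta_j\ge\mu$, it is non-negative and at most $2\Phi(b_T-\mu)=2\bar\Phi(T)\le\varepsilon_T$. Hence $B\le e^{-T^2/2}$, which is the asserted bound.

*Parts (iii) and (iv).* Under threshold rules, the bias is the average of the non-negative terms $\beta_{c_j}(\theta_j)$, where
$$\beta_c(\theta)=\frac{1-F^c_\theta(\lambda)}{1-\lambda}-\mathbf 1\{\theta\le0\}.$$
Apply Lemma 3 with $y=\mu/2$, and use $\bar\Phi(y)\ge\phi(y)/(2y)$. For every $c$ and every $s\ge2/\mu$, this gives
$$\beta_c(-s)+\beta_c(\mu)\ge\frac{\phi(\mu/2+s)}{14\mu^3}.$$
Part (iv) follows. For the lower bound in (iii), take $s=2/\mu$ and add the biases at $(-s,\dots,-s)$ and at $(\mu,\dots,\mu)$.

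For the upper bound, let $\lambda c=\bar\Phi(\mu/2)$. If $\theta\le0$, then (3) gives $(1-\lambda)\beta_c(\theta)\le\lambda G_\theta(c)\le\bar\Phi(\mu/2)$. If $\theta\ge\mu$, it gives $(1-\lambda)\beta_c(\theta)\le1-G_\theta(\lambda c)\le\bar\Phi(\mu/2)$. Finally, $\bar\Phi(\mu/2)\le e^{-\mu^2/8}$. ∎

### Proof of Theorem 4

Define $a<y$ by $\bar\Phi(a)=c$ and $\bar\Phi(y)=\lambda c$. Put
$$h(z)=\mathbb P(p(z,U)\le\lambda)-\lambda\mathbf 1\{z\le a\}-\mathbf 1\{z\ge y\}.$$
Then $|h|\le1$, $h\ge0$ on $(a,y)$, and $h\le0$ on $[y,\infty)$. The hypothesis says that $\mathbb E_\theta h(Z)\ge0$ for all $\theta$. Together with validity, it gives
$$0\le\mathbb E_{-s}h(Z)\le\lambda\bar\Phi(a+s)-\bar\Phi(y+s),\qquad s\ge0.\tag{18}$$
In particular, $\mathbb E_0h(Z)=0$.

We first show that $h$ vanishes below $a$, using the Phragmén–Lindelöf argument known from Hardy's (1933) uncertainty principle. The function
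$$J(\zeta)=\int_{-\infty}^ah(z)\phi(z)e^{\zeta(a-z)}dz$$
is entire. It satisfies $|J(\zeta)|\le1$ for $\operatorname{Re}\zeta\le0$, and $|J(u+iv)|\le e^{a^2/2+u^2}$ everywhere.

Multiplying (18) by $e^{sa+s^2/2}$ gives
$$\Big|\int_{\mathbb R}h(z)\phi(z)e^{s(a-z)}dz\Big|\le\int_a^\infty\phi(z)e^{s(a-z)}dz\le1 .$$
Hence $|J(s)|\le2$ for $s\ge0$.

For $\gamma>0$, the function $J(\zeta)e^{i\gamma\zeta^2}$ is bounded by $\max\{2,e^{a^2/2}\}$ on the positive real axis and on the ray $\{u=2\gamma v\ge0\}$. It has order at most two, and these rays enclose an angle smaller than $\pi/2$. By the Phragmén–Lindelöf principle, the same bound holds between them.

Letting $\gamma\downarrow0$ bounds $J$ in the first quadrant, and conjugation bounds it in the fourth. Thus $J$ is bounded, and hence constant. The constant is zero, because $J(u)\to0$ as $u\to-\infty$. Therefore $h=0$ almost everywhere on $(-\infty,a)$.

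For $\theta>0$ we now have, using $\mathbb E_0h(Z)=0$,
$$0\le e^{\theta^2/2}\,\mathbb E_\theta h(Z)=\int_a^\infty h(z)(e^{\theta z}-e^{\theta y})\phi(z)\,dz .$$
The integrand is non-positive, so $h=0$ almost everywhere. ∎
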